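\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{The Breakdown of the cavity expansion for the overlap function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The complete $1/N$ expansion of the second moment of the overlap in the
Sherrington--Kirkpatrick model, with Gaussian couplings and no field, is derived
from a Taylor series in the cavity parameter. We prove that this Taylor series
diverges for all $N\geq2$ and $\beta>0$. For every $0<\beta<1$ it breaks down at
the order $(A+o(1))N/\log N$, where $A=\frac14(\beta^{-2}-\beta^2)+\log\beta$.
Along a set of sizes $N$ of density one, the smallest error of a truncation,
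measured uniformly in the cavity parameter, is
$\exp(-(A+o(1))N\log\log N/\log N)$. We also identify $A$ as the exact large
deviation rate of the samples whose squared overlap is much larger than $1/N$.
\end{abstract}

\section{Introduction}
\subsection{SK model}

Let $(g_{ij})_{1\leq i<j\leq N}$ be independent standard Gaussian variables, with
probability $\PP$ and expectation $\E$, and put $J_{ij}=\beta g_{ij}/\sqrt N$.
The Sherrington--Kirkpatrick (SK) model gives $\sigma\in\{-1,1\}^N$ a probability
proportional to $\exp(\sum_{i<j}J_{ij}\sigma_i\sigma_j)$. We write
$\langle\cdot\rangle$ for the average over independent configurations
$\sigma^1,\sigma^2,\ldots$ with this law, and $\nu=\E\langle\cdot\rangle$. The
overlap function is $R_{1,2}=N^{-1}\sum_i\sigma_i^1\sigma_i^2$.

\subsection{Previous Results}

For $\beta<1$, Talagrand \cite{Ta} found the first term of $\nu(R_{1,2}^2)$, and
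Bardina, M\'arquez-Carreras, Rovira and Tindel \cite{BMRT} studied higher orders.
Bezerra \cite{Be} gave a recursion for all the coefficients:

\begin{theorem}[\cite{Be}]\label{T:old}
For $\beta<1$ and each fixed $k\geq1$,
\[
\nu(R_{1,2}^2)=\frac1N+\sum_{j=1}^k\frac{c_j(\beta)}{N^j}+O(N^{-k-1/2}).
\]
\end{theorem}

These results concern a fixed order. We ask how far the series behind them can be
continued, and how much precision it can give. A different series, the
perturbation series near $\beta=1$, was studied at large order by nonrigorous
methods in \cite{YMA}.

The answer depends on complex zeros and on rare samples. Bencs, Huang, Lee, Liu
and Regts \cite{BHLLR} proved that, with probability $1-o(1)$, the partition
function has no zero in a given centered disc of inverse temperatures of radius
less than one. Exponentially accurate $L^2$ truncations of the graph expansion of
\cite{ALR} are given in \cite{HLMM}. The operator norm of the spin correlation
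matrix is bounded at high temperature in \cite{EG,BXY}. Fixed deviations of the
overlap are known to be exponentially unlikely; see \cite{KN} for a recent
version with an external field. Here we need the exact rate.

\subsection{Cavity Method}

Put $h_i=J_{iN}$. For $t\in[0,1]$, define $\langle\cdot\rangle_t$ and $\nu_t$ by
replacing each $h_i$ with $\sqrt t\,h_i$. Let $\epsilon_a=\sigma_N^a$ and
$R^-_{1,2}=R_{1,2}-\epsilon_1\epsilon_2/N$. Since the sites are exchangeable,
\[
\nu(R_{1,2}^2)=\frac1N+\Gamma(1),\qquad
\Gamma(t)=\nu_t(\epsilon_1\epsilon_2R^-_{1,2}).
\]
The \emph{cavity expansion} is the Taylor series of $\Gamma$. Its coefficients
and partial sums are
\[
\gamma_\ell=\frac{\Gamma^{(\ell)}(0)}{\ell!},\qquad
\Gamma_\ell(t)=\sum_{i\leq\ell}\gamma_it^i,
\]
with $\gamma_0=0$. The proof in \cite{Be} starts from the formula
$\Gamma(1)=\sum_{\ell\geq1}\gamma_\ell$. We will see that this sum never converges.
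Theorem~\ref{T:old} is not affected, because its proof uses the tails of the sum
only as Taylor remainders of fixed order.

\subsection{Some notations}

For $0<\beta<1$ put
\[
A=A(\beta)=\tfrac14(\beta^{-2}-\beta^2)+\log\beta>0.
\]
This is the large deviation rate for the top eigenvalue of a GOE matrix, with
limiting spectrum $[-2,2]$, to reach $\beta+1/\beta$ \cite{BDG}.

Let $X=\sum_{i<N}h_i\sigma_i$ and $\chi=\sum_{i<N}g_{iN}^2$. The function
$F(t)=\langle\cosh(\sqrt tX)\rangle_0$ is almost surely entire of order $1/2$.
By Hadamard's theorem we can write
\[
F(t)=\prod_k(1+tw_k),\qquad \varrho=\max_k|w_k|,\qquad s_j=\sum_kw_k^j.
\]
Thus $1/\varrho$ is the modulus of the nearest zero. Gaussian integration by parts
gives
\begin{equation}\label{E:coef}
\Gamma(t)=\frac{N-1}N-\frac2{\beta^2}\E\frac{F'(t)}{F(t)},\qquad
\gamma_\ell=(-1)^{\ell-1}\frac2{\beta^2}\E s_{\ell+1}\quad(\ell\geq1).
\end{equation}
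One can differentiate under $\E$ because $0\leq F^{(k)}/F\leq\|h\|_1^{2k}$ on
$[0,\infty)$.

Recall Carath\'eodory's inequality: if $f$ is holomorphic on $|t|<r$, with $f(0)=0$
and $\Re f\leq a$, then its $j$th coefficient has modulus at most $2ar^{-j}$. We
apply it to $\log F$. As $\Re\cosh z>0$ for $|z|<\pi/2$, we have
\begin{equation}\label{E:basic}
\varrho\leq\frac4{\pi^2}\|h\|_1^2,\qquad
\|h\|_1^2\leq\beta^2\frac{N-1}N\chi,\qquad
|s_j|\leq2j\|h\|_1\varrho^{\,j-1/2}.
\end{equation}
By homogeneity in $h$, the variable $\hat\varrho=\varrho/\chi$ is independent of
$\chi$. Hence
\begin{equation}\label{E:hom}
\E\varrho^j=\E\hat\varrho^{\,j}\prod_{i=0}^{j-1}(N-1+2i).
\end{equation}

Let $M=(\langle\sigma_i\sigma_j\rangle_0)_{i,j<N}$, with operator norm $\|M\|$. For
formal series, $f\preceq f_1$ means that each coefficient of $f$ is bounded in
modulus by the corresponding coefficient of $f_1$. Positive constants $c,C$ may
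depend on $\beta$ and other fixed parameters, but not on $N$ or on the order.

\subsection{Contributions}

Our first result concerns a system of fixed size.

\begin{theorem}\label{T:div}
Let $N\geq2$ and $\beta>0$. Then $(-1)^{\ell-1}\gamma_\ell>0$ for all large $\ell$,
and
\[
\lim_{\ell\to\infty}\Big(\frac{|\gamma_\ell|}{\ell!}\Big)^{1/\ell}
=\frac{8\beta^2}{\pi^2}\,\frac{N-1}N.
\]
\end{theorem}

The second says how often a sample violates the order $1/N$ of
Theorem~\ref{T:old}.

\begin{theorem}\label{T:ld}
Let $0<\beta<1$, $r_N\to\infty$ and $r_N/N\to0$. Then
\[
\lim_{N\to\infty}\frac1N\log\PP\Big(\langle R_{1,2}^2\rangle\geq\frac{r_N}N\Big)
=-A(\beta).
\]
\end{theorem}

The main result locates the breakdown and gives the best accuracy.

\begin{theorem}\label{T:main}
Let $0<\beta<1$ and $0<\varepsilon<A$.
\begin{itemize}
\item[(a)] For all large $N$ and all $0\leq\ell\leq(A-\varepsilon)N/\log N$,
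\[
\sup_{[0,1]}|\Gamma-\Gamma_\ell|\leq\Big(\frac{C(\ell+1)}N\Big)^{\ell+1}.
\]
\item[(b)] For all large $N$ and all $\ell\geq(A+\varepsilon)N/\log N$,
\[
(-1)^{\ell-1}\Gamma_\ell(1)\geq e^{cN}.
\]
\item[(c)] As $N\to\infty$ in a set of integers of natural density one, which may
depend on $\beta$,
\[
\inf_{\ell\geq0}\,\sup_{[0,1]}|\Gamma-\Gamma_\ell|
=\exp\Big(-(A+o(1))\frac{N\log\log N}{\log N}\Big).
\]
\end{itemize}
\end{theorem}

In particular, no choice of $\ell=\ell(N)$ gives an error $O(e^{-cN})$ on $[0,1]$.
We do not prove the lower bound in (c) for every $N$, or at the single point
$t=1$. Nor do we claim anything about the convergence of the rearranged series
$\sum c_j(\beta)N^{-j}$.

The mechanism is as follows. With probability about $e^{-AN}$ the sample is
ordered, and $\varrho$ is of order $N$. Such samples contribute about
$N^\ell e^{-AN}$ to $\gamma_\ell$. We have to prove that no more probable samples
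have a very small zero, and that the contributions of the zeros do not cancel.

Section 2 settles the first point and Section 3 the second. Section 4 treats the
remaining samples. The last three sections prove Theorems~\ref{T:div},
\ref{T:ld} and~\ref{T:main}.

\section{A Result of Domination}

Let $G$ be a finite simple graph with edge variables $x_e$. For a subgraph or a
walk $H$, let $x^H$ be the product of its edge variables, with multiplicity. Put
\[
Y_G=\sum_{H\text{ with all degrees even}}x^H,\qquad
U_G=\prod_\omega(1-x^\omega)^{-1/2}.
\]
Here $\omega$ runs over the oriented primitive closed non-backtracking walks, up
to rotation, so $U_G^2$ is the weighted Ihara zeta function. Equivalently,
$\log U_G$ is the sum of $x^\omega/(2|\omega|)$ over all rooted closed
non-backtracking walks. For the complete graph on $N$ vertices we write $Y$ and
$U$. The classical high temperature identity is
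\begin{equation}\label{E:ht}
2^{-N}\sum_\sigma e^{\sum_{i<j}J_{ij}\sigma_i\sigma_j}=Y(\tanh J)\prod_e\cosh J_e.
\end{equation}

The next proof combines Fisher's reduction to degree three \cite{Fi} with loop
erasure, as in Viennot's theory of heaps \cite{Vi}. A related induction on ratios
of even subgraph polynomials appears in \cite{PRS}.

\begin{lemma}\label{L:dom}
We have $\log Y_G\preceq\log U_G$. In particular, $Y_G\preceq U_G$ and
$1/Y_G\preceq U_G$.
\end{lemma}

\begin{proof}
Replace each vertex by a path having one vertex for each incident edge. Even
subgraphs correspond bijectively, and so do closed non-backtracking walks up to
rotation. Setting the new variables equal to one recovers $Y_G$ and $U_G$. We may
therefore assume that all degrees are at most three, and that every nonempty
induced subgraph has a vertex of degree at most two. Even subgraphs are now
unions of vertex-disjoint cycles.

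If $v$ has degree two, let $P_{G,v}$ be the generating series of the
non-backtracking walks that leave $v$ by a prescribed edge and stop at their first
return, made by the other edge. By reversal, the choice of edge is irrelevant. If
$v$ has smaller degree, put $P_{G,v}=0$. We prove by induction on the number of
vertices that
\begin{equation}\label{E:ratio}
Y_G/Y_{G-v}-1\preceq P_{G,v}.
\end{equation}
Orient each cycle through $v$ as $H=(v,v_1,\ldots,v_k,v)$, starting with the
prescribed edge, and put $G_i=G-\{v,v_1,\ldots,v_{i-1}\}$. In $G_i$ the vertex
$v_i$ has degree at most two, and at most one if $i=k$. Thus
\[
\frac{Y_G}{Y_{G-v}}-1=\sum_Hx^H\prod_{i=1}^k\frac{Y_{G_i-v_i}}{Y_{G_i}}
\preceq\sum_Hx^H\prod_{i=1}^{k-1}\frac1{1-P_{G_i,v_i}}.
\]
The last sum counts walks that follow $H$ and insert at $v_i$ a sequence of
excursions in $G_i$, each leaving by $v_iv_{i+1}$ and returning by the other edge.
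Such a walk is non-backtracking and is counted by $P_{G,v}$. It determines $H$ and
the excursions, because $v_{i+1}$ is the vertex following the last visit to $v_i$.
This proves \eqref{E:ratio}.

In $\log U_G-\log U_{G-v}$, root each walk at a visit to $v$. A rooted walk with
$k$ visits then has weight $1/(2k)$. Keeping only the walks that always cross $v$
in the same one of the two directions, we get
\[
\log(Y_G/Y_{G-v})\preceq\sum_{k\geq1}P_{G,v}^k/k\preceq\log U_G-\log U_{G-v}.
\]
Remove the vertices one at a time and add these bounds.
\end{proof}

Put $\Lambda(\theta)=\sum_{k\geq2}\theta^k/(2k)$ and
\[
\Phi(\mu)=\min_{0<\theta<1}\Big[\mu\log\frac{4\mu}{e\theta^2}+\Lambda(\theta)\Big]
=2\int_0^\mu\operatorname{arsinh}\sqrt y\,dy.
\]
To check the equality, note that the minimizer satisfies
$4\mu=\theta^2/(1-\theta)$, that $\Phi'(\mu)=-\log(1-\theta)$, and that
$\Phi(0+)=0$. Let $Y_l,U_l$ be the homogeneous parts of degree $l$, and let
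$\hat g=g/\sqrt N$.

\begin{lemma}\label{L:mom}
Let $n\geq2$ be even, $l\geq1$, $m=nl/2$ and $\kappa=1-1/n$. Then
$\E Y_l(\hat g)^2\leq1$, and
\[
\E U_l(\hat g)^n\leq C_nm^{C_n}e^{N\Phi(m/N)},\qquad
\E Y_l(\hat g)^n\leq C_nm^{C_n}e^{N\Phi(\kappa m/N)/\kappa}.
\]
\end{lemma}

\begin{proof}
Let $\Sigma$ be the $n\times n$ matrix
$\Sigma_{ab}=\sum_{i\leq N}(\phi_i^a\phi_i^b-\delta_{ab})$. The $\phi_i^a$ are
independent standard Gaussians in the case of $U$, and independent uniform signs
in the case of $Y$. We first show that in each case the $n$th moment is at most
\begin{equation}\label{E:wish}
\frac{\E(\Tr\Sigma^2)^m}{m!\,(4N)^m}.
\end{equation}
All monomials have nonnegative coefficients and means. So it suffices to bound
the mean of the part of degree $2m$ of $U^n$ or $Y^n$.

Introduce symbols $\psi_{e,i}$ for $i\in e$, and the formal Wick functional
$\mathcal W$ with $\mathcal W(\psi_{e,i}\psi_{f,j})=\mathbf 1\{i=j,\ e\neq f\}$.
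The Gaussian determinant formula gives
$U=\mathcal W\exp(\sum_{e=ij}x_e\psi_{e,i}\psi_{e,j})$. Take $n$ independent copies
of the symbols and integrate over $x=\hat g$. The part of degree $2m$ becomes
\[
\frac1{m!\,(4N)^m}\,\mathcal W\Big(\sum_{a,b}\sum_{i\neq j}
[\psi^a_{ij,i}\psi^b_{ij,i}]\,[\psi^a_{ij,j}\psi^b_{ij,j}]\Big)^m.
\]
A contributing pairing joins symbols with the same site and the same copy, and
never joins the two symbols of one bracket. The count therefore increases if we
replace the bracket at $i$ by the Wick product $\phi_i^a\phi_i^b-\delta_{ab}$ and
allow $i=j$. This gives \eqref{E:wish} for $U$.

The polynomial $Y$ is the average of $\prod_e(1+x_e\phi_e)$ over the signs, where
$\phi_{ij}=\phi_i\phi_j$. As series in the indeterminates $\phi_e^a$,
\[
\E\prod_a(1+\hat g_e\phi_e^a)\preceq\exp\Big(\frac1N\sum_{a<b}\phi_e^a\phi_e^b\Big),
\]
since the left side is a sum over partial matchings. Monomials in the signs have
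nonnegative means, so \eqref{E:wish} follows for $Y$. When $n=2$, this bound is at
most $(2l-1)!!/(2^ll!)\leq1$.

Now let $Q$ be uniform among the symmetric matrices with $\Tr Q^2=1$, taken with
zero diagonal in the case of signs. For $\theta>0$,
\[
(\Tr\Sigma^2)^m\leq C_nm^{C_n}\E_Q(\Tr Q\Sigma)^{2m}
\leq C_nm^{C_n}(2m)!\,(2/\theta)^{2m}\,\E_Qe^{\theta\Tr Q\Sigma/2}.
\]
In the Gaussian case, for fixed $Q$ and $\theta<1$,
\[
\E e^{\theta\Tr Q\Sigma/2}=\exp\Big(N\sum_{k\geq2}\frac{\theta^k\Tr Q^k}{2k}\Big)
\leq e^{N\Lambda(\theta)}.
\]
For signs, comparison of moments bounds the left side by the Gaussian expression
for the matrix $(|Q_{ab}|)$. This matrix has trace zero, so its operator norm is at
most $\sqrt\kappa$. The bound becomes $e^{N\Lambda(\sqrt\kappa\theta)/\kappa}$, for
$\sqrt\kappa\theta<1$. Finally use $(2m)!/m!\leq2(4m/e)^m$ and minimize over
$\theta$.
\end{proof}

\begin{proposition}\label{P:zero}
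Fix $0<b<1$ and a compact subset $\mathcal K$ of an open set
$O\subset\mathbb C^p$. Suppose that each $x_e(\zeta)$ is holomorphic in
$\zeta\in O$, is an odd function of $g_e$ alone, and satisfies
$|x_e(\zeta)|\leq b|\hat g_e|$. Then
\[
\PP\big(Y(x(\zeta))=0\text{ for some }\zeta\in\mathcal K\big)\leq e^{-N(A(b)-o(1))}.
\]
\end{proposition}

\begin{proof}
Write $|f|_*=\sup_{\mathcal K}|f(x(\zeta))|$. If $f\preceq f_1$ are homogeneous of
degree $l$ and $n$ is even, then
\begin{equation}\label{E:sup}
\E|f|_*^n\leq Cb^{nl}\,\E f_1(\hat g)^n,
\end{equation}
with $C$ depending only on $\mathcal K$ and $O$. For fixed $\zeta$, this follows by
expanding $|f|^n$ and using independence and symmetry. The submean inequality
then bounds the supremum.

Fix $b<b_1<1$ and $\varepsilon>0$. Put $\lambda=b/b_1$, $A_1=A(b_1)$ and
$\Psi(\mu)=\Phi(\mu)+2\mu\log b_1$. The minimum of $\Psi$ is $-A_1$, attained at
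$\mu_*=\sinh^2(\log b_1)$. The function $-\Psi'$ is convex and vanishes at $\mu_*$,
so $-\Psi'(\mu_*-sy)\leq-s\Psi'(\mu_*-y)$ for $0\leq s\leq1$. Integrating over
$y\in[0,\mu_*]$ gives
\begin{equation}\label{E:psi}
\Psi((1-s)\mu_*)\leq-A_1(1-s^2).
\end{equation}
Choose $0<\alpha<\mu_*$ such that $\Psi(\mu)\leq-A_1+\varepsilon$ for
$|\mu-\mu_*|\leq\alpha$, and let $0<\delta<\alpha$. Denote by $V_l$ the
homogeneous parts of $1/Y$. We use \eqref{E:sup}, the two lemmas and Markov's
inequality in three ranges.

\textit{(Step 1): $l\geq\mu_*N$.} Here $\PP(|Y_l|_*>\lambda^l)\leq Cb_1^{2l}$. The
sum over $l$ is at most $Ce^{-NA_1}$, because $\Phi(\mu_*)\geq0$.

\textit{(Step 2): $\delta N\leq l\leq\mu_*N$.} Choose an even $n\geq2$ with
$n-1\leq2\mu_*N/l\leq n+1$. It is bounded in terms of $\delta$. For $\mu=nl/(2N)$
we have $\frac{n-1}{n+1}\mu_*\leq\kappa\mu\leq\mu_*$. By \eqref{E:psi},
\[
\frac{\Psi(\kappa\mu)}\kappa\leq-A_1\frac n{n-1}\Big(1-\frac4{(n+1)^2}\Big)
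=-A_1\frac{n(n+3)}{(n+1)^2}\leq-A_1.
\]
Hence $\PP(|Y_l|_*>\lambda^l)\leq N^Ce^{-NA_1}$. If also $l\leq\alpha N$, then
$|\mu-\mu_*|\leq\alpha$, and so
$\PP(|V_l|_*>\lambda^l)\leq N^Ce^{-N(A_1-\varepsilon)}$.

\textit{(Step 3): $1\leq l\leq\delta N$.} Take $n=2\lceil A_1N/l\rceil$. Gaussian
hypercontractivity gives $\|U_l(\hat g)\|_n\leq n^{l/2}\|U_l(\hat g)\|_2$. Outside
an event of probability $Ce^{-nl}\leq Ce^{-NA_1}$, both $|Y_l|_*$ and $|V_l|_*$ are
therefore at most
\[
(e^2n)^{l/2}\,b^l\,N^Ce^{N\Phi(\delta)/2}\leq e^{\eta N}\lambda^l,
\qquad \eta=\tfrac\alpha3\log(1/\lambda),
\]
provided that $\delta$ is small enough and $N$ is large.

Put $k=\lfloor\alpha N\rfloor$. Outside an event of probability
$N^Ce^{-N(A_1-\varepsilon)}$, all these bounds hold, and
\[
\Big|Y\sum_{i\leq k}V_i-1\Big|_*=\Big|\sum_{i\leq k,\ i+l>k}V_iY_l\Big|_*
\leq\frac{(k+1)e^{2\eta N}\lambda^k}{1-\lambda}<1.
\]
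Then $Y$ does not vanish. Let $\varepsilon\downarrow0$ and $b_1\downarrow b$.
\end{proof}

For $\beta<1$, take $x_{ij}=\tanh J_{ij}$ for $i<j<N$, and
$x_{iN}=\tanh(uh_i)\mathbf 1\{|h_i|\leq1\}$. The hypotheses hold with $b=\beta$,
$O=\{|u|<1/2\}$ and $\mathcal K=\{|u|\leq1/3\}$. Moreover
$\PP(\max_i|h_i|>1)\leq2Ne^{-N/(2\beta^2)}$ and $1/(2\beta^2)>A$. So \eqref{E:ht}
gives
\begin{equation}\label{E:upper}
\PP(\varrho\geq9)\leq e^{-N(A-o(1))}.
\end{equation}

\section{The case of a zero near the origin}

In this section $N\geq3$. Replacing $J_{ij}$ by $J_{ij}+2\eta h_ih_j$ for $i<j<N$
tilts $\langle\cdot\rangle_0$ by $e^{\eta X^2}$. Let $\varrho_\eta$ be the resulting
value of $\varrho$, and put
\[
v(\eta)=\langle X^2e^{\eta X^2}\rangle_0/\langle e^{\eta X^2}\rangle_0.
\]
Then $v'(\eta)\geq0$ is the tilted variance of $X^2$. Let $\xi$ be the coordinate of
$(g_{ij})_{i<j<N}$ in the direction of $(h_ih_j)_{i<j<N}$. The replacement only
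shifts $\xi$, by at most $\sqrt2\beta\eta\chi/\sqrt N$. The variable
$D=\chi+\xi^2$ is chi-squared with $N$ degrees of freedom.

\begin{lemma}\label{L:tilt}
Given $\kappa>0$ and $T\geq0$, there is $C$ such that, for all $r,D_0>0$ and with
$\delta=C\beta D_0/(r\sqrt N)$,
\[
\PP\Big(v(T/r)\geq(1+\kappa)\frac{\pi^2r}4,\ D\leq D_0\Big)
\leq2e^{\delta\sqrt{D_0}+\delta^2/2}\,\PP(\varrho\geq r).
\]
\end{lemma}

\begin{proof}
We may assume $\kappa\leq1$. By Chebyshev's inequality there is $\alpha>0$ such
that $\cos(\frac\pi2\sqrt{(1+\kappa)Q})$ has negative mean whenever $Q\geq0$ has
mean one and variance at most $\alpha$.

On the event on the left, $\int_{T/r}^\infty v'/v^2\leq1/r$. Thus
$v'/v^2\leq\alpha$ on at least half of $I=[T/r,(T+2/\alpha)/r]$. For such $\eta$,
the tilted function $F$ is negative at $-\pi^2(1+\kappa)/(4v(\eta))\in[-1/r,0)$.
Since $F(0)=1$, we get $\varrho_\eta\geq r$. By Fubini's theorem, the left side is
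at most $2\sup_{\eta\in I}\PP(\varrho_\eta\geq r,\ D\leq D_0)$.

For fixed $\eta\in I$, condition on $h$ and on the coordinates orthogonal to
$\xi$, and translate $\xi$. On $\{D\leq D_0\}$ the shift is at most $\delta$, so the
ratio of Gaussian densities is at most $e^{\delta\sqrt{D_0}+\delta^2/2}$.
\end{proof}

Call a sample \emph{regular} if $F$ has exactly one zero, with multiplicity, in
$|t|\leq2/\varrho$. This zero is real by conjugation, and negative because $F>0$ on
$[0,\infty)$. Then $F(t)/(1+t\varrho)$ has no zero in that disc, and its modulus on
the boundary is at most $|F(t)|$. Carath\'eodory's inequality gives
\begin{equation}\label{E:reg}
|s_j-\varrho^j|\leq2j\|h\|_1(\varrho/2)^{j-1/2}\qquad\text{for regular samples}.
\end{equation}

\begin{lemma}\label{L:irr}
There are absolute constants $\kappa,T>0$ such that every sample that is not
regular satisfies $v(T/\varrho)\geq(1+\kappa)\pi^2\varrho/4$.
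\end{lemma}

\begin{proof}
Put $Q=2|X|/(\pi\sqrt\varrho)$, so that $\langle\cosh zQ\rangle_0$ has a zero on
$|z|=\pi/2$. If the lemma fails, there are variables $Q_n$, coming from samples
that are not regular, with
\[
\langle Q_n^2e^{nQ_n^2}\rangle_0\leq(1+1/n)\langle e^{nQ_n^2}\rangle_0.
\]
Convexity gives $\log\langle e^{nQ_n^2}\rangle_0\leq n+1$. So a subsequence
converges in law, with all exponential moments, to a variable $Q_\infty\in[0,1]$.
The mean of $\cosh zQ_\infty$ vanishes at some $z$ with $|z|=\pi/2$. But
$\Re\cosh zQ_\infty\geq0$, with equality only if $Q_\infty=1$. Hence
$\langle\cosh zQ_n\rangle_0\to\cosh z$ locally uniformly along the subsequence.
By Hurwitz's theorem these samples are eventually regular, a contradiction.
\end{proof}

So a small change of the couplings moves the nearest zero of an irregular sample
closer to the origin. This excludes cancellations.

\begin{proposition}\label{P:sign}
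Let $\beta>0$ and $\bar r_j=2\max(1,\sqrt{j/N})\log^5j$. For $j\geq j_0(\beta)$ and
$3\leq N\leq j\log^2j$,
\[
|\E s_j-\E\varrho^j|\leq e^{-cj}\,\E\varrho^j+\bar r_j^{\,j}.
\]
\end{proposition}

\begin{proof}
Put $r_0=\bar r_j/2$ and $D_0=j\log^3j$. By \eqref{E:basic} and the
Cauchy--Schwarz inequality, the event $\{D>D_0\}$ contributes at most
\[
3j\big(\beta^2(N+4j)\big)^j2^{N/4}e^{-D_0/8}\leq1.
\]
On $\{D\leq D_0\}$ we have $\|h\|_1\leq j$. There
$|s_j-\varrho^j|\leq3j^2\max(r_0,\varrho)^j$. If the sample is regular and
$\varrho\geq r_0$, then \eqref{E:reg} improves this to $2j^2(\varrho/2)^j$.

Let $\mathcal B$ be the event that $D\leq D_0$ and the sample is not regular. Take
$\kappa,T$ from Lemma~\ref{L:irr} and put $\lambda=\sqrt{1+\kappa}$. On
$\mathcal B\cap\{\varrho\geq r\}$, monotonicity gives
$v(T/r)\geq\lambda^2\pi^2r/4$. Apply Lemma~\ref{L:tilt} with $\lambda-1$,
$\lambda T$ and $\lambda r$ in place of $\kappa$, $T$ and $r$. For $r\geq r_0$ we
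have $\delta\leq C\sqrt j/\log^2j$, so
\[
\PP(\mathcal B,\ \varrho\geq r)\leq e^{Cj/\sqrt{\log j}}\,\PP(\varrho\geq\lambda r).
\]
Integration against $jr^{j-1}dr$ yields
\[
\E[\varrho^j;\mathcal B]\leq r_0^j+e^{Cj/\sqrt{\log j}}\lambda^{-j}\,\E\varrho^j.
\]
Adding the contributions proves the result.
\end{proof}

We next compare $\varrho$ with the correlation matrix, and construct ordered
samples.

\begin{lemma}\label{L:cov}
Let $0<\beta<1$ and $0<\varepsilon<1$. There is $c>0$ such that, if
$r_N\to\infty$, then for large $N$
\[
\PP(\|M\|\geq r_N)\leq e^{\varepsilon N}\PP(\varrho\geq cr_N)+e^{-(A+1)N}.
\]
\end{lemma}

\begin{proof}
If $u$ is a unit top eigenvector of $M$, then $v(0)=h^TMh\geq\|M\|(h\cdot u)^2$.
Given $M$, the event $(h\cdot u)^2\geq\beta^2\varepsilon/2$ has probability at least
$e^{-\varepsilon N/3}$. Thus
\[
\PP(\|M\|\geq r_N)\leq e^{\varepsilon N/3}\,\PP(v(0)\geq\beta^2\varepsilon r_N/2).
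\]
Choose $K$ with $\PP(D>KN)\leq e^{-(A+2)N}$. Apply Lemma~\ref{L:tilt} with $T=0$,
$\kappa=1$, $D_0=KN$ and $r=cr_N$. Its factor is $e^{o(N)}$, because
$\delta=O(\sqrt N/r_N)$.
\end{proof}

\begin{proposition}\label{P:spike}
Let $0<\beta<1$ and $\varepsilon>0$. There is $c>0$ such that
$\PP(\|M\|\geq cN)\geq e^{-N(A+\varepsilon)}$ for large $N$.
\end{proposition}

\begin{proof}
We use the usual change of measure by a rank one spherical integral; its
asymptotics are due to Guionnet and Ma\"ida \cite{GM}, and we prove the bound
that we need. Put $d=N-1$. Complete $(g_{ij}/\sqrt d)_{i<j<N}$ to a GOE matrix $W$,
with density proportional to $e^{-d\Tr W^2/4}$. The measure
$\langle\cdot\rangle_0$ has weight $e^{\beta'\sigma^TW\sigma/2}$, where
$\beta'=\beta\sqrt{d/N}$.

Fix $\theta>1/\beta$ with $A(1/\theta)<A+\varepsilon/4$. Let $y$ be an independent
standard Gaussian vector, $u=y/|y|$, and let $\tilde\PP$ be the law of
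$W+\theta uu^T$. Its density with respect to the GOE law is
\[
\mathcal L(W)=e^{-d\theta^2/4}\int e^{d\theta u^TWu/2}\,du.
\]
It suffices to show that $\mathcal L\leq e^{N(A+\varepsilon/2)}$ and $\|M\|\geq cN$
with $\tilde\PP$-probability tending to one.

\textit{(Step 1): the density.} Under $\tilde\PP$ the top eigenvalue converges in
probability to $\theta+1/\theta$ \cite{FP}, and the spectral measure converges to
the semicircle law. For $z>\theta+1/\theta$, the matrix $B=\theta(z-W)$ is thus
positive with high probability. From $e^{-x}\leq1/(ex)$ and
$\int(u^TBu)^{-d/2}du=(\det B)^{-1/2}$ we get
\[
\frac1d\log\mathcal L\leq-\frac{\theta^2}4+\frac{\theta z-1}2-\frac1{2d}\log\det B.
\]
Let $N\to\infty$ and then $z\downarrow\theta+1/\theta$. The semicircle integral of
$\log(\theta+1/\theta-x)$ equals $\log\theta+1/(2\theta^2)$, so the right side
tends to $A(1/\theta)$.

\textit{(Step 2): the order.} In this step $\langle\cdot\rangle_0$ and its partition
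function $Z$ refer to the matrix without the spike. Put $\lambda=(1-\beta^2)/2$.
Gaussian integration and $\cosh x\leq e^{x^2/2}$ give
\[
\E\big[Z^2\langle e^{\lambda(\sigma^1\cdot\sigma^2)^2/(2d)}\rangle_0\big]
\leq(1-\beta'^2-\lambda)^{-1/2}(\E Z)^2.
\]
Also $N^{-1}\log(Z/\E Z)\to0$ in probability \cite{ALR}. So the Gibbs average above
is $e^{o(N)}$ in probability.

For fixed $a>0$ let $S=\langle e^{ay\cdot\sigma}\rangle_0$. Then
$\E_yS=e^{a^2d/2}$ and, with high probability,
\[
\E_yS^2/(\E_yS)^2=\langle e^{a^2\sigma^1\cdot\sigma^2}\rangle_0\leq e^{a^4d/\lambda}.
\]
By the Paley--Zygmund inequality,
$\PP_y(S\geq\frac12\E_yS)\geq\frac14e^{-a^4d/\lambda}$. Since $\log S$ is
$a\sqrt d$-Lipschitz in $y$, Gaussian concentration gives
$\log S\geq(a^2/2-Ca^3)d$ with high probability, where $C$ does not depend on $a$.
Hence, for small $a$,
\[
\log\langle e^{\beta'\theta(u\cdot\sigma)^2/2}\rangle_0
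\geq\log S-\frac{a^2|y|^2}{2\beta'\theta}
\geq\Big[\frac{a^2}2\Big(1-\frac1{\beta\theta}\Big)-Ca^3-o(1)\Big]d\geq cN.
\]
By convexity in $\theta$, the left side is at most $\beta'\theta\,u^TMu/2$, where
$M$ is computed with the spike. This concludes the proof.
\end{proof}

Combine this proposition with Lemma~\ref{L:cov}, and discard the event
$\{\chi>KN\}$ for a large $K$. For each $\varepsilon>0$ we obtain $c>0$ such that,
for large $N$,
\begin{equation}\label{E:lower}
\PP(\hat\varrho\geq c)\geq e^{-N(A+\varepsilon)}.
\end{equation}

\section{The case of typical samples}

We will bound the coefficients of a polynomial from its values at the points
$1/N$. This idea is taken from the polynomial method of \cite{CGTV,CGV}. The
following version suffices.

\begin{lemma}\label{L:int}
Let $K\geq2$ and $\delta>0$. Let $q$ be a polynomial of degree at most $n$, with
$q(0)=0$ and $|q(1/N)|\leq1$ for all integers $N\geq Kn$. Then
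$|q(y)|\leq8n^2e^{\pi\delta n}$ for complex $|y|\leq\delta^2/(Kn)$.
\end{lemma}

\begin{proof}
Interpolate at $y_0=0$ and $y_i=1/\lceil Kn^3/i^2\rceil$, $1\leq i\leq n$. The
rescaled nodes $z_i=Kn^3y_i$ satisfy $0\leq i^2-z_i\leq i/2$. For $i\geq1$,
\[
\prod_{k\neq i}|z_i-z_k|\geq\prod_{k\neq i}|i^2-k^2|\Big(1-\frac1{2|i-k|}\Big)
\geq\frac{(n-i)!\,(n+i)!}{8n}\geq\frac{n!^2}{8n}.
\]
For $|z|\leq\delta^2n^2$ we have
$\prod_{k\neq i}|z-z_k|\leq\prod_{k=1}^n(k^2+\delta^2n^2)\leq n!^2e^{\pi\delta n}$.
Lagrange's formula gives the result.
\end{proof}

\begin{proposition}\label{P:typ}
Let $0<\beta<1$. For large $N$ there are an event $\Omega$ with
$\PP(\Omega^c)\leq e^{-cN}$ and a polynomial
$\Gamma^*(t)=\sum_{\ell\geq1}\gamma^*_\ell t^\ell$ such that:
\begin{itemize}
\item[(a)] $\sup_{[0,1]}|\Gamma-\Gamma^*|\leq e^{-cN}$, and
$|\gamma_\ell-\gamma_\ell^*|\leq e^{-cN}+C\,\E[|s_{\ell+1}|;\Omega^c]$ for
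$\ell\geq1$;
\item[(b)] $\sum_{i\geq\ell}|\gamma_i^*|\leq(C\ell/N)^\ell$ for $\ell\geq1$;
\item[(c)] there are polynomials $q_\ell$ of degree at most $\ell$, independent of
$N$, with $|q_\ell(0)|\geq(c\ell)^\ell$ and, for $1\leq\ell=O(N/\log N)$,
\[
|\gamma_\ell^*-N^{-\ell}q_\ell(1/N)|\leq(C\ell/N)^{2\ell}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
\textit{(Step 1): truncation.} Let $Z(z,t)$ be the left side of \eqref{E:ht} with
each $h_i$ multiplied by $\sqrt t$, and then all couplings multiplied by $z$.
Write $\log Z(z,t)=\sum_{k,j}L_{k,j}z^kt^j$. The polynomial $L_{k,j}$ is
homogeneous of degree $k$ in all the couplings and of degree $2j$ in $h$.

Choose $\tau>1$ with $\beta\tau^5<1$, and $\delta>0$ so small that
$\tan y\leq\tau y$ on $[0,\tau^4\delta]$. For $|z|,|u|<\tau^2$, put
$x_e=\tanh(zJ_e)\mathbf 1\{|J_e|\leq\delta\}$, with $zu$ in place of $z$ on the
edges at $N$. Then $|x_e|\leq\tau^5|J_e|$. By Proposition~\ref{P:zero} and
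\eqref{E:ht}, there is an event $\Omega$ with $\PP(\Omega^c)\leq e^{-cN}$ on which
$Z(z,t)\neq0$ for $|z|\leq\tau$ and $|t|\leq\tau^2$. Carath\'eodory's inequality in
$z$ and Cauchy's inequality in $t$ give
\begin{equation}\label{E:good}
|L_{k,j}|\leq C\tau^{-k}\sum_e|J_e|\qquad\text{on }\Omega.
\end{equation}

To handle $\Omega^c$, use \eqref{E:ht}, Lemma~\ref{L:dom},
$\tanh y\preceq y/(1-y^2)$ and $\log\cosh y\preceq y^2/(1-y^2)$. Replacing each
step of a closed walk by an odd number of crossings of the same edge gives a
closed walk. A walk of length $k$ arises in at most $2^{k-1}$ ways. So
$L_{k,j}\preceq2^k\Tr J^k$, where $J$ is the symmetric matrix of couplings with
zero diagonal. The standard moment bound for its norm gives
$\|L_{k,j}\|_2\leq NC^k$ for $k\leq N$. Thus, for a large constant $K$,
\begin{equation}\label{E:bad}
\E[|L_{k,j}|;\Omega^c]\leq e^{-cN}\tau^{-k},\quad
|\E L_{k,j}|\leq CN^2\tau^{-k}\qquad(k\leq2N/K).
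\end{equation}

For $1\leq\ell\leq m$ put
\[
p_{m,\ell}=-\frac{2(\ell+1)}{\beta^2}\E L_{2m+2,\ell+1},\qquad
\gamma_\ell^*=\sum_{\ell\leq m\leq N/K-1}p_{m,\ell}.
\]
On $\Omega$ we have $F'(t)/F(t)=\sum_{k,j}jL_{k,j}t^{j-1}$ for $|t|\leq1$. The terms
with odd $k$ have mean zero. Among those with $j=1$, only $L_{2,1}$ has nonzero
mean, and it cancels $(N-1)/N$ in \eqref{E:coef}. Part (a) now follows from
\eqref{E:coef}, \eqref{E:good}, \eqref{E:bad} and the bound
$|F'/F|\leq\|h\|_1^2$ on $[0,1]$. It remains true if $K$ is increased.

\textit{(Step 2): dependence on $N$.} The second derivative of $\log Z(1,1)$ in
$h_i$ is $1-\langle\sigma_i\sigma_N\rangle^2$. By Euler's identity and Gaussian
integration by parts, $p_{m,\ell}$ is therefore the mean of the part of
$\frac{N-1}N\langle\sigma_1\sigma_N\rangle^2$ of total degree $2m$ and degree
$2\ell$ in $h$.

Fix $\sigma_N=1$ and regard $h$ as an external field. In any monomial of
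$\langle\sigma_1\rangle^2$, every site that occurs is connected to site $1$ by
couplings of that monomial. The mean vanishes unless all exponents are even. In
that case the monomial involves $v\leq m-\ell$ sites other than $1$. Counting their
labels gives
\[
p_{m,\ell}=\sum_{v=0}^{m-\ell}a_{m,\ell,v}\,y^{m-v}\prod_{i=1}^{v+1}(1-iy)
=\sum_{k=\ell}^{m+1}p_{m,\ell,k}\,y^k,\qquad y=\frac1N,
\]
with coefficients independent of $N$.

By \eqref{E:bad}, $|y^2p_{m,\ell}|\leq Cm\tau^{-2m}$ at $y=1/N$ for all
$N\geq K(m+3)$. Lemma~\ref{L:int}, with its parameter $\delta$ small, and Cauchy's
inequality give
\begin{equation}\label{E:gev}
|p_{m,\ell,k}|\leq(Cm)^{k+2}\tau^{-m},\qquad\sum_m|p_{m,\ell,k}|\leq(C_1k)^k.
\end{equation}
With $C_1$ now fixed, increase $K$ so that $K\geq2eC_1$. For $k\leq N/K$, each of
the numbers $(C_1k/N)^k$ is at most half of the preceding one. This proves (b).

Put $q_\ell(y)=\sum_{k=\ell}^{2\ell}\sum_{m\geq\ell}p_{m,\ell,k}\,y^{k-\ell}$. The
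terms of $\gamma_\ell^*$ with $k>2\ell$ contribute at most $(C\ell/N)^{2\ell}$. By
\eqref{E:gev}, the terms of $N^{-\ell}q_\ell(1/N)$ with $m>N/K-1$ contribute at most
\[
C\ell\sum_{m>N/K-1}m^2e^{C\ell m/N}\tau^{-m}\leq e^{-cN}\leq(\ell/N)^{2\ell}
\]
when $\ell=O(N/\log N)$. This proves the approximation in (c).

\textit{(Step 3): the leading coefficient.} The number
$p_{m,\ell,\ell}=a_{m,\ell,m-\ell}$ comes from trees in which every coupling has
exponent two. Root such a tree at $1$. If $\mu_k$ is the magnetization of a child
$k$ of the root in its own subtree, then
\[
\langle\sigma_1\rangle=\tanh\Big(h_1+\sum_k\operatorname{artanh}(\mu_k\tanh J_{1k})\Big).
\]
Each summand is $\mu_kJ_{1k}+O(J_{1k}^3)$. By induction, the coefficient of
$\prod_eJ_e^2$ in $\langle\sigma_1\rangle^2$ is
$\prod_i2^{-d_i}(\tanh^2)^{(2d_i)}(h_i)$, where $d_i$ is the number of children of
$i$.

For $k\geq1$, the coefficient of $h^{2k}$ in $\tanh^2h$ has sign $(-1)^{k-1}$ and
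modulus at least $(2/\pi)^{2k}$. Since $\sum_i(d_i-1)=-1$, every term of degree
$2\ell$ in the product has sign $(-1)^{\ell-1}$. Hence the $p_{m,\ell,\ell}$ all
have the same sign. The tree with one vertex gives
\[
|q_\ell(0)|\geq|p_{\ell,\ell,\ell}|\geq(2\beta/\pi)^{2\ell}(2\ell-1)!!\geq(c\ell)^\ell.
\qedhere
\]
\end{proof}

\section{The proof of Theorem~\ref{T:div}}

\begin{proof}
By \eqref{E:basic}, $\hat\varrho\leq\rho_*:=4\beta^2(N-1)/(\pi^2N)$. If all the $h_i$
are equal and $J_{ij}\to+\infty$ for $i<j<N$, then $F(t)\to\cosh(\sqrt t\|h\|_1)$
and $\hat\varrho\to\rho_*$. By Hurwitz's theorem $\hat\varrho$ is continuous, and the
Gaussian law has full support. So $\rho_*$ is the essential supremum of
$\hat\varrho$, and \eqref{E:hom} gives $(\E\varrho^j/j!)^{1/j}\to2\rho_*$.

For $N\geq3$ we have $\bar r_j=o(j)$, so Proposition~\ref{P:sign} gives
$\E s_j\sim\E\varrho^j$. For $N=2$ the same holds because $F(t)=\cosh(\sqrt th_1)$
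and $s_j=\varrho^j\sum_{k\geq0}(2k+1)^{-2j}$. Now apply \eqref{E:coef}.
\end{proof}

\section{The proof of Theorem~\ref{T:ld}}

\begin{proof}
The model with $N$ spins at inverse temperature $\beta$ is the measure
$\langle\cdot\rangle_0$ of the model with $N+1$ spins at
$\beta_N=\beta\sqrt{1+1/N}$. The proofs of \eqref{E:upper}, Lemma~\ref{L:cov} and
Proposition~\ref{P:spike} apply when $\beta_N\to\beta$. For the first, take
$b>\beta$ in Proposition~\ref{P:zero} and let $b\downarrow\beta$.

The matrix $M$ is now positive semidefinite with trace $N$. Thus
\[
\|M\|^2\leq\Tr M^2=N^2\langle R_{1,2}^2\rangle\leq N\|M\|.
\]
The event in the theorem implies $\|M\|\geq r_N$, so Lemma~\ref{L:cov} and
\eqref{E:upper} give the upper bound. For each $c>0$ and large $N$ it contains
$\{\|M\|\geq cN\}$, so Proposition~\ref{P:spike} gives the lower bound.
\end{proof}

\section{The proof of Theorem~\ref{T:main}}

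\begin{proof}
\textit{(Step 1): part (a).} Let $j\leq1+(A-\varepsilon)N/\log N$. By
\eqref{E:basic},
\[
\E[|s_j|;\Omega^c]\leq2j\,9^j\,\E[\|h\|_1;\Omega^c]+2j\,\E[\chi^j;\varrho\geq9].
\]
The first term is at most $e^{-cN}$. Split the second according to whether
$\chi\leq KN$, with $K$ large. By \eqref{E:upper} it is at most
$(CN)^je^{-N(A-o(1))}\leq e^{-\varepsilon N/2}$. Parts (a) and (b) of
Proposition~\ref{P:typ} now give
\[
\sup_{[0,1]}|\Gamma-\Gamma_\ell|\leq\big(C(\ell+1)/N\big)^{\ell+1}+e^{-cN}.
\]
In our range of $\ell$ the first term absorbs the second.

\textit{(Step 2): part (b).} Put $j=\ell+1$ and $\rho=(\E\varrho^j)^{1/j}$. By
\eqref{E:hom} and \eqref{E:lower},
\[
\rho\geq c\max(N,j)\,e^{-N(A+\varepsilon/2)/j}.
\]
Let $\alpha=\varepsilon/(2A+2\varepsilon)$. Then $\rho\geq cN^\alpha$ if $j\leq N$,
and $\rho\geq cj$ if $j\geq N$. In both cases $\rho\geq\max(4\bar r_j,cN^\alpha)$
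for large $N$.

Proposition~\ref{P:sign} applies to every index $i\geq j/2$. It gives
$\E s_j\geq\rho^j/2$, and $|\E s_i|\leq3\rho^i$ for $j/2\leq i<j$. For $i<j/2$,
\eqref{E:basic} and the Cauchy--Schwarz inequality give
$|\E s_i|\leq j\sqrt N\rho^{j/2}$. So the last term of $\Gamma_\ell(1)$ dominates
the sum of the others, and \eqref{E:coef} yields
\[
(-1)^{\ell-1}\Gamma_\ell(1)\geq\rho^j/2\geq e^{cN}.
\]

\textit{(Step 3): part (c).} The upper bound holds for all $N\to\infty$: take
$\ell=\lfloor(A-\varepsilon)N/\log N\rfloor$ in (a) and let
$\varepsilon\downarrow0$.

For the lower bound, fix $0<\varepsilon<\min(A,1)$. Consider the integers $N$ in
$I=[N_0,(1+\varepsilon)N_0]$, with $N_0$ large, and put
\[
\ell=\big\lceil(1+\varepsilon)(A+\varepsilon)N_0/\log N_0\big\rceil.
\]
Any set of at least $\varepsilon^2N_0$ integers in $I$ contains $\ell+1$ of them
with gaps at least $\varepsilon^2N_0/(2\ell)$. Their reciprocals $y_i$ lie in
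$(0,1/N_0]$ and have gaps at least $\varepsilon^2/(8\ell N_0)$. Lagrange's formula
gives
\[
|q_\ell(0)|\leq\sum_{i=0}^\ell\frac{(8\ell/\varepsilon^2)^\ell}{i!\,(\ell-i)!}|q_\ell(y_i)|
\leq(16e/\varepsilon^2)^\ell\max_i|q_\ell(y_i)|.
\]
By Proposition~\ref{P:typ}(c), it follows that
$|\gamma_\ell^*|\geq(c\ell/N)^\ell$ for all but at most $\varepsilon^2N_0$ integers
$N\in I$.

Fix such an $N$ and let $k<\ell$. The polynomial
$\sum_{i\leq2\ell}\gamma_i^*t^i-\Gamma_k(t)$ has degree at most $2\ell$, and its
coefficient of $t^\ell$ is $\gamma_\ell^*$. The coefficients of a polynomial of this
degree are at most $C^\ell$ times its supremum norm on $[0,1]$. Therefore, by
Proposition~\ref{P:typ},
\[
\sup_{[0,1]}|\Gamma-\Gamma_k|\geq C^{-\ell}|\gamma_\ell^*|-(C\ell/N)^{2\ell}-e^{-cN}
\geq(c\ell/N)^\ell.
\]
For $k\geq\ell$ the error exceeds one, by (b) and $|\Gamma|\leq1$. Since
$\log(N/\ell)\sim\log\log N$, the inequality
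\[
\inf_k\,\sup_{[0,1]}|\Gamma-\Gamma_k|
\geq\exp\Big(-(1+\varepsilon)(A+2\varepsilon)\frac{N\log\log N}{\log N}\Big)
\]
fails only on a set of upper density at most $2\varepsilon$. These sets increase as
$\varepsilon$ decreases, so each of them has density zero. Letting
$\varepsilon=\varepsilon(N)\to0$ slowly enough gives the required set of density one.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ALR} M. Aizenman, J. L. Lebowitz, D. Ruelle. Some rigorous results on the
Sherrington--Kirkpatrick spin glass model. \emph{Comm. Math. Phys.} 112 (1987).
\bibitem{BMRT} X. Bardina, D. M\'arquez-Carreras, C. Rovira, S. Tindel. Higher order
expansions for the overlap of the SK model. \emph{Seminar on Stochastic Analysis,
Random Fields and Applications IV}, Birkh\"auser (2004), 21--43.
\bibitem{BDG} G. Ben Arous, A. Dembo, A. Guionnet. Aging of spherical spin glasses.
\emph{Probab. Theory Related Fields} 120 (2001).
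\bibitem{BHLLR} F. Bencs, B. Huang, D. Z. Lee, K. Liu, G. Regts. On zeros and
algorithms for disordered systems: mean-field spin glasses. arXiv:2507.15616
(revised version).
\bibitem{Be} S. de Carvalho Bezerra. The expansion for the overlap function. arXiv
preprint, April 2008.
\bibitem{BXY} C. Brennecke, C. Xu, H.-T. Yau. Operator norm bounds on the
correlation matrix of the SK model at high temperature. arXiv:2307.12535.
\bibitem{CGTV} C.-F. Chen, J. Garza-Vargas, J. A. Tropp, R. van Handel. A new
approach to strong convergence. arXiv preprint, 2024.
\bibitem{CGV} C.-F. Chen, J. Garza-Vargas, R. van Handel. A new approach to strong
convergence II. The classical ensembles. arXiv preprint, 2024.
\bibitem{EG} A. El Alaoui, J. Gaitonde. Bounds on the covariance matrix of the
Sherrington--Kirkpatrick model. arXiv:2212.02445.
\bibitem{FP} D. F\'eral, S. P\'ech\'e. The largest eigenvalue of rank one deformation
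of large Wigner matrices. \emph{Comm. Math. Phys.} 272 (2007).
\bibitem{Fi} M. E. Fisher. On the dimer solution of planar Ising models.
\emph{J. Math. Phys.} 7 (1966).
\bibitem{GM} A. Guionnet, M. Ma\"ida. A Fourier view on the $R$-transform and related
asymptotics of spherical integrals. \emph{J. Funct. Anal.} 222 (2005).
\bibitem{HLMM} A. Harbuzova, S. Lepsveridze, M. Majid, A. Moitra. Color coding for
the Sherrington--Kirkpatrick model. arXiv:2610.10443.
\bibitem{KN} S. Kusuoka, S. Nakajima. A quantitative replica-symmetric bound for
Sherrington--Kirkpatrick model in the entire de Almeida--Thouless region.
arXiv:2608.23413.
\bibitem{PRS} V. Patel, G. Regts, A. Stam. A near-optimal zero-free disk for the
Ising model. arXiv:2311.05574.
\bibitem{Ta} M. Talagrand. \emph{Spin Glasses: A Challenge for Mathematicians}.
Springer, 2003.
\bibitem{Vi} G. X. Viennot. Heaps of pieces, I: basic definitions and combinatorial
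lemmas. \emph{Lecture Notes in Math.} 1234, Springer (1986).
\bibitem{YMA} J. Yeo, M. A. Moore, T. Aspelmeier. Nature of perturbation theory in
spin glasses. arXiv:cond-mat/0501428.
\end{thebibliography}
\end{document}
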